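# The Cubic Cost of Ternary Updates: Minimax Rates for Convex Training on an Integer Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully quantized optimizers store integer weights and change each of them by $-1$, $0$ or $+1$ per step. On a separable convex objective with $R+1$ levels per weight, about $R$ such steps are known to reach the quantization floor, up to logarithmic factors. We show that without separability the optimal dimension-free number of steps is $\Theta(R^3)$. More generally, an error of $\varepsilon\ge1$ times the floor takes $\Theta(R^3/\varepsilon^3+R\log(R^2/\varepsilon))$ steps. The lower bound holds for all randomized methods, even with exact gradients and unlimited memory. It needs both restrictions: real weights with unit steps take $\Theta(R\log R)$ steps, and integer weights with unrestricted steps take $O(R^2)$. We also show that stochastic ternary momentum, fed a clipped stochastic ternary gradient, attains the cubic rate at the floor under a standard bound on the initial gap. In that regime, full-precision gradients and optimizer states improve the worst case by only a constant factor.

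## 1 Introduction

Training without full-precision copies of the weights forces an optimizer to move on a grid. The stochastic ternary momentum method of Anonymous (*Ternary Momentum for Quantized Training*, henceforth TMQT) is an extreme example. Its weights lie in $\{r_{\min},\dots,r_{\max}\}^d$, and its gradients, momentum and updates all lie in $\{-1,0,1\}^d$.

For element-wise $\boldsymbol L$-smooth objectives, the grid imposes a worst-case error of order $\|\boldsymbol L\|_1$, which we call the floor. TMQT proves that on a *separable* convex objective the method comes within logarithmic factors of the floor after roughly $R=r_{\max}-r_{\min}$ steps. This is the time needed to cross the box once. For coupled objectives, TMQT removes the box and bounds only the gradient norm.

We ask how many ternary updates a general convex objective requires, and whether it helps to keep the gradient and momentum in full precision. Our contributions are as follows.

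**The Minimax Rate.** We determine the optimal number of steps up to universal constants, jointly in the range $R$, the initial distance $D$ and the accuracy. At the floor it is $\Theta(RD^2)$. In effect, each of the $D^2$ iterations of gradient descent costs a crossing of the box, and no method avoids this.

**A Cost of Two Restrictions Together.** Neither integrality nor bounded steps alone produces the cubic rate (Table 1).

**Optimality of Ternary Momentum.** With a suitable ternary gradient, the TMQT method reaches the floor on non-separable convex objectives, with clamping and without logarithmic losses. Its step count matches the lower bound.

| Weights | Change per weight per step | Steps to the floor |
|---|---|---|
| real | unrestricted | $O(R)$ (Nesterov, 1983) |
| real | at most 1 | $\Theta(R\log R)$ (Section 5.2) |
| integer | unrestricted | $O(R^2)$ (from Devolder et al., 2014) |
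| integer | at most 1 | $\Theta(R^3)$ (Theorem 1) |

Table 1: Dimension-free complexity for smooth convex objectives on a box of side $R$.

## 2 Related Work

**Training on a Grid.** Li et al. (2017) and Li & De Sa (2019) bound the error of SGD with stochastic rounding. Eamaz (2026) obtains an excess loss quadratic in the grid spacing for straight-through training of one layer. These methods may move a weight by many levels at once. Xu et al. (2026) study one-level moves and bound the feasible gradient, assuming bounded update directions so that no transition probability is truncated. Our Theorem 4 allows truncation and bounds the loss. Kim & Park (2026) prove lower bounds for one algorithm, stochastically rounded gradient descent on quadratics, concerning its floor and its time to hit an exact grid minimizer. We know of no earlier lower bound for all ternary-update methods beyond the crossing time and the bounds for unrestricted methods.

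**Inexact Oracles.** A gradient at a rounded point is an inexact oracle in the sense of Devolder et al. (2014). Our Algorithm 2 follows their intermediate gradient method (Devolder et al., 2013), written in the form of Auslender & Teboulle (2006). What we add is the count of ternary steps and its optimality.

**Lower-Bound Techniques.** We use the maximum function of Nemirovski & Yudin (1983), local smoothing as in Guzmán & Nemirovski (2015), and randomly hidden directions as in Woodworth & Srebro (2017). Lemma 1 is in the spirit of the least-common-denominator estimates of Rudelson & Vershynin (2009). We specify the hard objective only on the grid and extend it by the interpolation theorem of Taylor et al. (2017).

## 3 Background and Problem Setup

Let $\mathcal B=[r_{\min},r_{\max}]^d$ have integer endpoints, and let $\mathcal Q=\mathcal B\cap\mathbb Z^d$. The loss $\mathcal L:\mathbb R^d\to\mathbb R$ is convex, differentiable and element-wise $\boldsymbol L$-smooth with $L_k>0$:
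$$\mathcal L(y)\le\mathcal L(x)+\sum_k\partial_k\mathcal L(x)(y_k-x_k)+\tfrac12\sum_kL_k(y_k-x_k)^2.$$

**Normalization.** Put $f=\mathcal L/\|\boldsymbol L\|_1$, $\nu_k=L_k/\|\boldsymbol L\|_1$ and $\langle x,y\rangle=\sum_k\nu_kx_ky_k$. The norm $\|\cdot\|$ and the gradient refer to this inner product, so $(\nabla f)_k=\partial_k\mathcal L/L_k$. Then $f$ is convex and 1-smooth, meaning that $\nabla f$ is 1-Lipschitz. The floor is of order 1. Unbiased coordinatewise rounding to adjacent integers, written $\mathrm{SR}$, satisfies $\mathbb Ef(\mathrm{SR}(x))\le f(x)+1/8$.

An *$(R,D)$-instance* consists of such a loss, in any dimension, and a start $\theta_0\in\mathcal Q$ with $\|\theta_0-\theta^\star\|\le D$ for some minimizer $\theta^\star$ over $\mathcal B$. Taking $D=R$ imposes no restriction. The initial gap is $\Delta_0=f(\theta_0)-f(\theta^\star)$.

**Definition 1 (Ternary-update method).** A ternary-update method produces $\theta_1,\theta_2,\ldots\in\mathcal Q$ with $\theta_t-\theta_{t-1}\in\{-1,0,1\}^d$. Each $\theta_t$ may be any measurable function of the problem parameters, a random seed, and the exact pairs $(f(\theta_s),\nabla f(\theta_s))$ for $s<t$. We write $T^\star(R,D,\varepsilon)$ for the least $T$ such that some method has $\mathbb Ef(\theta_T)-f(\theta^\star)\le\varepsilon$ on every $(R,D)$-instance.

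### 3.1 Deterministic Signs Are Not Enough

The theory in TMQT uses the sign of the gradient. Signs can fail for real weights (Karimireddy et al., 2019), and on a grid they fail already for
$$\mathcal L_\pm(\theta)=\tfrac12\left(\theta_1-\theta_2-\tfrac12\right)^2\pm\tfrac14(\theta_1+\theta_2).$$
These two $(2,2)$-smooth losses have the same gradient signs at every integer point. At every point of $\mathcal Q$, their suboptimalities sum to at least $R/2$. A method that sees only signs therefore has error $\Omega(R)$ on one of them.

## 4 Optimization with Ternary Updates

Algorithm 1 is the TMQT method with $\eta_t=1$. We choose only its ternary gradient, which is a clipped form of the stochastic quantizer of Wen et al. (2017).

**Algorithm 1: Ternary momentum with a clipped stochastic gradient.**
Given $\beta\in[0,1)$, set $\tau=1/(1-\beta)$ and $m_0=0$. For $t=1,\dots,T$:

1. Let $g_t=\nabla f(\theta_{t-1})$. Set $\tilde g_{t,k}=\operatorname{sign}(g_{t,k})$ with probability $\min\{1,|g_{t,k}|/(\tau R)\}$, and $\tilde g_{t,k}=0$ otherwise.
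2. Draw a fresh mask $e_t$ with i.i.d. Bernoulli$(\beta)$ entries. Set $m_t=e_t\odot m_{t-1}+(1-e_t)\odot\tilde g_t$.
3. Set $\theta_t=\operatorname{clamp}_{\mathcal B}(\theta_{t-1}-m_t)$.

Algorithm 2 keeps real-valued states and also covers accuracies above the floor. To *walk* to a point means to move every coordinate toward it at unit speed.

**Algorithm 2: Capped acceleration with walks.**
Given $\varepsilon\ge1$, let $a_j=\min\{(j+1)/2,\varepsilon\}$ and $\Sigma_j=a_1+\dots+a_j$. Let $J$ be the first index with $\Sigma_J\ge2D^2/\varepsilon$. Set $x_0=z_0=\theta_0$. For $j=1,\dots,J$:

1. Walk to a point $y_j\in\mathcal Q$ nearest to $\tilde y_j=x_{j-1}+(z_{j-1}-x_{j-1})/a_j$.
2. Set $z_j=\operatorname{clamp}_{\mathcal B}(z_{j-1}-a_j\nabla f(y_j)/2)$ and $x_j=x_{j-1}+(z_j-x_{j-1})/a_j$.

Finally, walk to $\mathrm{SR}(\sum_j\omega_jx_j/\Sigma_J)$ and stay there. Here $\omega_j=a_j^2-a_{j+1}^2+a_{j+1}$ for $j<J$, and $\omega_J=a_J^2$.

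## 5 Theoretical Analysis

Throughout, $D\le R$, and $c,C$ denote positive universal constants that may change between occurrences.

**Theorem 1.** *For $1\le\varepsilon\le cD^2$,*
$$T^\star(R,D,\varepsilon)=\Theta\!\left(\frac{RD^2}{\varepsilon^3}+R\log\frac{D^2}{\varepsilon}\right).$$
*In particular, $T^\star(R,R,1)=\Theta(R^3)$.*

For $D=R$, the optimal error thus falls geometrically for order $R\log R$ steps. It then decays as $R/T^{1/3}$ until it meets the floor. Theorem 1 follows from the bounds below, which are proved in Appendix A.

### 5.1 Lower Bounds

**Theorem 2.** *Let $1\le\varepsilon\le cD$. For every ternary-update method there is an $(R,D)$-instance of dimension $O(R^9)$ on which, with probability at least $1/2$,*
$$f(\theta_t)-f(\theta^\star)>2\varepsilon\qquad\text{for all }t\le cRD^2/\varepsilon^3.$$
*The instance has $\Delta_0\le160\varepsilon$ and is strongly convex with condition number $O(D^2/\varepsilon)$.*

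Taking $\varepsilon=1$ and $D=c\sqrt\kappa$ shows that condition number $\kappa\in[C,R^2]$ forces $\Omega(R\kappa)$ steps.

The objective has a valley spanned by about $D^2/\varepsilon^2$ hidden directions. Each direction has a dense half and a sparse half. The dense halves keep the valley away from the integer lattice. This leaves enough slack in the convexity inequalities between grid points to conceal each direction until the method has advanced a unit distance along the previous one. The sparse halves have entries of order $R/\varepsilon$, so each advance takes that many steps.

**Theorem 3.** *Let $1\le\varepsilon\le cD^2$. For every ternary-update method there is an $(R,D)$-instance on which, with probability at least $1/2$, the error exceeds $2\varepsilon$ for all $t\le cR\log(D^2/\varepsilon)$. The same holds for real iterates with $\|\theta_t-\theta_{t-1}\|_\infty\le1$.*

### 5.2 Upper Bounds

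**Theorem 4.** *On every $(R,D)$-instance, Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,[f(\theta_t)-f(\theta^\star)]\le\frac{\tau R\,(D^2+5\Delta_0+\tau^2)}{2T}+24\tau^2.$$

Fix $\beta$ and consider instances with $\Delta_0\le D^2$. These include all instances with $\nabla f(\theta^\star)=0$, as well as those of Theorem 2. Stopped at a uniformly random time, Algorithm 1 reaches error $25\tau^2$ within $O(RD^2)$ steps. By Theorem 2, this is optimal for large $D$, up to a factor depending only on $\beta$. The floor $24\|\boldsymbol L\|_1/(1-\beta)^2$ also avoids the factor $\log^2(dT/\delta)$ in the high-probability bound of TMQT, though our guarantee is in expectation.

**Theorem 5.** *For $1\le\varepsilon\le D^2$, Algorithm 2 has expected error at most $\varepsilon$ after at most*
$$R\left(1+8D^2/\varepsilon^3+4\log(8D^2/\varepsilon)\right)$$
*steps. With real iterates and unit steps, the term $8D^2/\varepsilon^3$ can be removed.*

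*Proof of Theorem 1.* Theorem 5 is the upper bound. Theorems 2 and 3 give the lower bound when $\varepsilon\le cD$. Otherwise $D^2/\varepsilon^3=O(1)$, and Theorem 3 suffices. ∎

## 6 Conclusion, Future Work and Limitations

One-level updates raise the worst-case cost of reaching the quantization floor to the cube of the number of levels. Ternary gradients and ternary momentum add only a constant factor to this cost.

The results concern exact gradients and worst-case objectives, and we ran no experiments. The constants and the dimension in Theorem 2 are large, so it describes growth in $R$ and says nothing about ternary *weights* ($R=2$). We prove optimality of Algorithm 1 only at its floor. Whether a ternary state can attain the $\varepsilon^{-3}$ dependence above the floor remains open.

## References

Anonymous. Ternary momentum for quantized training. Manuscript under review.

A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.

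O. Devolder, F. Glineur and Y. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper, 2013.

O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547, 2026.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

N. Kim and S. Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.

H. Li, S. De, Z. Xu, C. Studer, H. Samet and T. Goldstein. Training quantized nets: A deeper understanding. *NeurIPS*, 2017.

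Z. Li and C. De Sa. Dimension-free bounds for low-precision training. *NeurIPS*, 2019.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR*, 1983.

M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.

A. Taylor, J. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

W. Wen et al. TernGrad: Ternary gradients to reduce communication in distributed deep learning. *NeurIPS*, 2017.

B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

S.-A. Xu, H. Li, J. Ma and Y. Cui. Beyond shadow weights: Quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.

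## A Proofs of Section 5

Auxiliary notation is local to each subsection. In both lower bounds all $L_k$ are equal and $\theta_0$ is a central grid point. We translate so that $\theta_0=0$ and $[-R/3,R/3]^d\subseteq\mathcal B\subseteq[-R,R]^d$.

### A.1 Proof of Theorem 2

We use the following result.

**Interpolation theorem (Taylor et al., 2017).** *Let $F$ and $G$ assign a number and a vector to each point of a finite subset of a Euclidean space. They are the values and gradients of a convex $\ell$-smooth function on the whole space if and only if all pairs of points satisfy*
$$F(\theta')-F(\theta)-\langle G(\theta),\theta'-\theta\rangle\ge\frac1{2\ell}\|G(\theta')-G(\theta)\|^2.$$

Let $\gamma\in(0,1]$ be the universal constant of Lemma 3 below. Set
$$\rho=\frac{150\varepsilon}{\gamma},\quad A=\Big\lfloor\frac R{9\rho}\Big\rfloor,\quad N=\Big\lfloor\frac D{10\rho}\Big\rfloor^2,\quad S=\Big\lceil\frac A2\Big\rceil,\quad a=\frac1{\rho N}.$$
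The assumption $\varepsilon\le cD$ gives $D\ge10\rho$. Hence $1\le N\le A^2$, $R\le18\rho A$, $R^{-2}\le a\le1/2$ and $NS\ge cRD^2/\varepsilon^3$.

Let $n$ be the least multiple of $A^2$ above $CR^9$, for a large $C$. Put $d=2n$ and write $\theta=(x,y)$ with $x,y\in\mathbb R^n$. In this subsection, the inner product on both $\mathbb R^n$ and $\mathbb R^{2n}$ is $1/n$ times the standard one. Squared norms on $\mathbb R^{2n}$ are therefore twice those of Section 3. On $\mathbb R^N$ we use the standard dot product, with norm $|\cdot|$ and $\ell_1$-norm $|\cdot|_1$.

**Step (i): the hidden directions.** Let $w_1,\dots,w_N\in\mathbb R^n$ have fixed disjoint supports of size $n/A^2$, with independent uniform entries $\pm A$ on them. They are orthonormal. Put $u_i(\theta)=\langle w_i,y\rangle$. One ternary step changes $u_i$ by at most $1/A$, and $|u_i|\le R/A\le18\rho$ on $\mathcal B$.

Independently, define $v_1,\dots,v_N\in\mathbb R^n$ as follows. For each coordinate $k$, draw fresh independent $\xi_1,\dots,\xi_N$ uniform on $[-1,1]$. Set $v_{ik}=\xi_i$ if $|\sum_{j<i}v_{jk}|\le2\sqrt N$, and $v_{ik}=0$ otherwise. Then $|\sum_iv_{ik}|\le3A$. By Kolmogorov's maximal inequality, $(v_{ik})_i$ differs from $\xi$ with probability at most $1/12$. Hence $\lambda_i=\mathbb Ev_{ik}^2\in[1/4,1/3]$.

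Let $b_i=(v_i,w_i)$. Given $b_1,\dots,b_i$, the entries of any later $b_j$ are independent, centered and bounded by $R$. Let $V,W,B,U$ be the linear maps on $\mathbb R^N$ with columns $v_i$, $w_i$, $b_i$ and $v_i/\lambda_i$, respectively. A star denotes the adjoint.

**Lemma 1.** *With probability at least $0.9$, we have $\|V\|_{\rm op}\le1$, $\|U^*V-I\|_{\rm op}\le1/R$, and*
$$\operatorname{dist}(Vs,\mathbb Z^n)\ge\tfrac1{16}\min\{|s|,1\}\qquad\text{for all }|s|\le R.\tag{1}$$

*Proof.* Each entry of $V^*V$ averages $n$ independent variables in $[-1,1]$, and $\mathbb EV^*V=\operatorname{diag}(\lambda_i)$. By Hoeffding's inequality, all entries are within $1/(4NR)$ of their means with probability at least $0.95$. This gives both operator bounds.

For $|s|\ge1$, the inequality $|\sin t/t|\le(1+t^2/3)^{-1/2}$ yields
$$\mathbb E\cos(2\pi\,\xi\cdot s)\le\prod_i(1+4\pi^2s_i^2/3)^{-1/2}\le(1+4\pi^2/3)^{-1/2}<\tfrac13.$$
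Thus $\mathbb E\cos(2\pi(Vs)_k)\le\frac13+\frac2{12}=\frac12$. Since $\operatorname{dist}(t,\mathbb Z)^2\ge(1-\cos2\pi t)/(2\pi^2)$, we get $\mathbb E\operatorname{dist}(Vs,\mathbb Z^n)^2\ge1/40$. By Hoeffding's inequality, the distance is at least $1/7$ except with probability $e^{-cn}$.

Take a union bound over a $1/56$-net of the shell $1\le|s|\le R$, of size at most $(CR)^N$. It fails with probability at most $0.05$. Together with $\|V\|_{\rm op}\le1$, it gives distance at least $1/8$ on the whole shell. For $0<|s|<1$, let $k=\lceil1/|s|\rceil\le2/|s|$. Then $ks$ lies in the shell, and
$$\operatorname{dist}(Vs,\mathbb Z^n)\ge\operatorname{dist}(kVs,\mathbb Z^n)/k\ge|s|/16.\qquad∎$$

Call the event of Lemma 1 $\mathcal G$. On it, $\|U\|_{\rm op}\le4$.

**Step (ii): a value and a slope that ignore later directions.** Let $h(u)=\max_iu_i$.

**Lemma 2.** *In every dimension there are a function $\psi$ and a probability-vector-valued map $p$ with the following properties.*

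*(a) $\psi(0)=0$, $|\psi-h|\le3$, $|\nabla\psi|_1\le1$, and $\nabla\psi$ is 2-Lipschitz.*

*(b) $p$ is 4-Lipschitz, and $p(u)\cdot(u'-u)\le\psi(u')-\psi(u)+7$ for all $u,u'$.*

*(c) Suppose $u_i\ge-1$ and $u_j\le1$ for all $j>i$. Then $\psi(u)\ge0$. Moreover, $\psi(u)$, $\nabla\psi(u)$ and $p(u)$ equal their $i$-dimensional versions at $(u_1,\dots,u_i)$, with vectors padded by zeros.*

*Proof.* Let $M(u)=\max_\alpha(\alpha\cdot u-|\alpha|^2/2)$, where $\alpha$ ranges over probability vectors. Then $h-\frac12\le M\le h$. The maximizer $\nabla M(u)$ is the Euclidean projection of $u$ onto the simplex. It is 1-Lipschitz and supported on the indices with $u_j>h(u)-1$. Define
$$\psi=\Psi\circ M,\qquad\Psi(t)=\int_0^t\operatorname{clamp}_{[0,1]}(|s|-2)\,ds.$$
The function $\Psi$ vanishes on $[-2,2]$ and satisfies $|\Psi(t)-t|\le5/2$. Its derivative lies in $[0,1]$ and is 1-Lipschitz. This proves (a).

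Draw a threshold uniformly from $I=[\psi(u)-4,\psi(u)-3]$. Let $p_j(u)$ be the probability that $j$ is the first index at which $u_j$ reaches the threshold. Such an index exists because $h\ge\psi-3$. We have $p(u)\cdot u\ge\psi(u)-4$ and $p(u)\cdot u'\le h(u')\le\psi(u')+3$, which give the inequality in (b).

For the Lipschitz bound, first hold $I$ fixed. Then
$$p_j=\operatorname{clamp}_I(\max_{l\le j}u_l)-\operatorname{clamp}_I(\max_{l<j}u_l),$$
with the empty maximum equal to $-\infty$. This map is continuous and piecewise linear. Inside each piece, $p_j$ vanishes unless $u_j$ is a running maximum, and then it involves only $u_j$ and the previous running maximum. So each row and column of the Jacobian has at most two nonzero entries, equal to $\pm1$, and the Jacobian has norm at most 2. Next, shifting $I$ by $t$ changes $p$ by at most $2|t|$ in $\ell_1$. Since $\psi$ is 1-Lipschitz, (b) follows.

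In (c), $M(u)\ge-3/2$, so $\psi(u)\ge0$. If $h(u)\le2$, then $M\in[-3/2,2]$ both for $u$ and for its truncation, so $\psi$ and $\nabla\psi$ vanish for both. If $h(u)>2$, then $\nabla M(u)$ is supported on the first $i$ indices, so truncation changes neither $M$ nor $\nabla M$. In both cases $I$ is unchanged. One of the first $i$ coordinates reaches every threshold in $I$, so $p$ is unchanged too. ∎

**Step (iii): the objective.** Define
$$q(\theta)=\min_{s\in\mathbb R^N}\ \tfrac12\|\theta-Bs\|^2+a|s|_1.$$
The minimizer $s(\theta)$ is unique because $B$ is injective. As a Moreau envelope, $q$ is convex and 1-smooth, with $\nabla q(\theta)=\theta-Bs(\theta)$. Also $q\ge0$ and $\|\nabla q(\theta)\|\le\|\theta\|$. For $\theta\in\mathcal Q$ and $u=u(\theta)$, put
$$F(\theta)=q(\theta)+\gamma\psi(u),\qquad G(\theta)=\nabla q(\theta)+\gamma Y(u),$$
$$Y(u)=\big(U(p(u)-\nabla\psi(u)),\ W\nabla\psi(u)\big).$$
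The first block of $Y$ does not come from differentiating the formula for $F$. The next lemma shows that the two are nevertheless consistent on the grid.

**Lemma 3.** *There is a universal $\gamma\in(0,1]$ such that, on $\mathcal G$, some convex 8-smooth function $f_0$ has $f_0=F$ and $\nabla f_0=G$ on $\mathcal Q$.*

*Proof.* Take $\theta,\theta'\in\mathcal Q$. Write $\delta\theta=(\delta x,\delta y)=\theta'-\theta$ and $\delta u=u'-u=W^*\delta y$, so that $|\delta u|\le R$. Let
$$\sigma=s(\theta')-s(\theta),\qquad r=\|\nabla q(\theta')-\nabla q(\theta)\|=\|\delta\theta-B\sigma\|.$$
Then $\|\delta x-V\sigma\|\le r$ and $|\delta u-\sigma|\le r$. Since $\delta x\in\mathbb Z^n$, these bounds and (1) give
$$\|\delta x-V\delta u\|\le2r,\qquad\min\{|\delta u|,1\}\le32r.\tag{2}$$
The map $Y$ is bounded and Lipschitz with universal constants, so $\|Y(u')-Y(u)\|\le Cr$.

Let $\zeta=p(u)-\nabla\psi(u)$, which has $|\zeta|_1\le2$. Consider
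$$Z=\psi(u')-\psi(u)-\langle Y(u),\delta\theta\rangle=\psi(u')-\psi(u)-\nabla\psi(u)\cdot\delta u-\langle U\zeta,\delta x\rangle.$$
We claim that $Z\ge-Cr^2$.

*Case $|\delta u|\le1$.* By (2), $|\delta u|\le32r$ and $\|\delta x\|\le34r$. The entries of $U\zeta$ are at most 8 in absolute value, and $|\delta x_k|\le\delta x_k^2$ by integrality. Hence
$$Z\ge-|\delta u|^2-8\|\delta x\|^2\ge-Cr^2.$$

*Case $|\delta u|>1$.* By (2), $r\ge1/32$. By (2) and Lemma 1, $|U^*\delta x-\delta u|\le8r+1$. Lemma 2(b) now gives
$$Z\ge\psi(u')-\psi(u)-p(u)\cdot\delta u-2(8r+1)\ge-9-16r\ge-Cr^2.$$

Since $q$ is convex and 1-smooth, $q(\theta')-q(\theta)-\langle\nabla q(\theta),\delta\theta\rangle\ge r^2/2$. For a small enough universal $\gamma$, we conclude that
$$F(\theta')-F(\theta)-\langle G(\theta),\delta\theta\rangle\ge r^2/4,\qquad\|G(\theta')-G(\theta)\|\le2r.$$
The interpolation theorem applies with $\ell=8$. ∎

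Let $\mu=\gamma/(5\rho N)$, $f_1=f_0+\frac\mu2\|\cdot\|^2$ and $f=f_1/18$. In the norm of Section 3, $f$ is 1-smooth and strongly convex, with condition number at most $9/\mu=O(D^2/\varepsilon)$.

**Step (iv): the minimum.** The point $-\rho B\mathbf 1$ has entries of size at most $3\rho A\le R/3$, so it lies in $\mathcal B$. Its nearest grid point $\hat\theta$ is at squared distance at most $1/2$ from it. Therefore
$$q(\hat\theta)\le\tfrac14+a\rho N=\tfrac54,\qquad\psi(u(\hat\theta))\le4-\rho,\qquad\|\hat\theta\|^2\le5\rho^2N.$$
Since $\gamma\rho=150\varepsilon$, we get $f_1(\hat\theta)\le6-\gamma\rho/2\le-\gamma\rho/4$. Hence
$$f(\theta^\star)\le-\gamma\rho/72<-2\varepsilon.\tag{3}$$

Conversely, for every $\theta\in\mathcal B$, smoothness gives
$$f_0(\theta)\ge\mathbb EF(\mathrm{SR}(\theta))-2\ge-\gamma(18\rho+3)-2\ge-19\gamma\rho.$$
As $f_1(0)=0$, this shows that $\Delta_0\le19\gamma\rho/18\le160\varepsilon$. It also shows that $\|\theta^\star\|^2\le38\gamma\rho/\mu=190\rho^2N$. In the norm of Section 3, the squared distance is thus at most $95\rho^2N\le D^2$. So on $\mathcal G$ we have an $(R,D)$-instance.

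**Step (v): one direction per epoch.** Epoch $i\in\{1,\dots,N\}$ consists of the times $(i-1)S\le t<iS$. Consider a *simulated run* of the method. A query in epoch $i$ is answered by the grid formulas for $f$ and $\nabla f$, built from $b_1,\dots,b_i$ alone with the same scalar parameters. Let $q_i$ be the corresponding version of $q$.

For $t$ in epoch $i$, the vectors $\theta_t$ and $\nabla q_i(\theta_t)$ depend only on the seed and $b_1,\dots,b_i$. The first query $\theta_{(i-1)S}$ depends only on the seed and $b_1,\dots,b_{i-1}$. All these vectors have norm at most $2R$.

Suppose $z$ is determined by the seed and directions preceding $b_j$, and $\|z\|\le2R$. Hoeffding's inequality, applied conditionally, gives
$$\Pr(|\langle b_j,z\rangle|>a)\le2\exp\!\big(-a^2n/(8R^4)\big)\le2\exp\!\big(-n/(8R^8)\big).$$
Note that $u_j(\theta)=\langle b_j,(0,y)\rangle$. A union bound over at most $3N^2S$ events shows that, with probability at least $0.9$,
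$$|u_i(\theta_{(i-1)S})|\le a,\qquad|u_j(\theta_t)|\le a,\qquad|\langle b_j,\nabla q_i(\theta_t)\rangle|\le a\tag{4}$$
for all $i$, all $t$ in epoch $i$, and all $j>i$.

Assume $\mathcal G$ and (4), and let $t$ lie in epoch $i$. By the last condition in (4), the minimizer defining $q_i(\theta_t)$, padded by zeros, satisfies the optimality conditions for $q(\theta_t)$. So $q$ and $q_i$ have the same value and gradient at $\theta_t$. Because the updates are ternary,
$$u_i(\theta_t)\ge-a-(S-1)/A\ge-1.$$
Lemma 2(c) therefore applies. It shows that the simulated answer is the true answer and that $f(\theta_t)\ge0$.

By induction on $t$, the true run equals the simulated run for $t<NS$. By averaging, some fixed choice of directions in $\mathcal G$ satisfies (4) with probability at least $1/2$ over the seed. Together with (3), this proves the theorem. ∎

### A.2 Proof of Theorem 3

Let $J=\lfloor\log_{64}(D^2/(150\varepsilon))\rfloor$ and $S=\lceil R/12\rceil$. For large $d$, choose $J$ disjoint blocks of coordinates, each holding the same fraction $\phi\in[D^2/(2JR^2),D^2/(JR^2)]$ of all coordinates. Draw independent uniform signs $\sigma_k$, and let $\alpha_j(\theta)$ be the average of $\sigma_k\theta_k$ over block $j$. Put $e_0=0$, $e_j=R/3-\alpha_j$, and
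$$f(\theta)=\phi\sum_{j=1}^J\big(4^{-j}e_j-4^{1-j}e_{j-1}\big)_+^2.$$
This function is convex. Since $\phi\sum_j\alpha_j(z)^2\le\|z\|^2$, its first-order remainder in direction $z$ is at most $4\phi\sum_j16^{-j}\alpha_j(z)^2\le\|z\|^2/4$. So $f$ is 1-smooth. It vanishes at the point equal to $\sigma_kR/3$ on the blocks and zero elsewhere, which has norm at most $D$.

Simulate the method with $J$ epochs of length $S$, answering in epoch $i$ with the first $i$ summands. Queries in epoch $i$ are independent of the signs in later blocks, and the first of them is also independent of block $i$. For large $d$, with probability at least $1/2$, all the corresponding averages are at most $R/12$ in absolute value.

A step changes $\alpha_i$ by at most 1. So throughout epoch $i$ we have $e_j\in[R/6,R/2]$ for all $j\ge i$. Then $e_j<4e_{j-1}$ for $j>i$, and the omitted summands vanish near the query. The simulated and true runs therefore agree.

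For $t<JS$ we have $e_J\ge R/6$. The $J$ expressions inside the positive parts sum to $4^{-J}e_J$. By Cauchy–Schwarz,
$$f(\theta_t)\ge\frac{\phi R^2}{36J\,16^J}\ge\frac{D^2}{72\cdot64^J}>2\varepsilon.$$
Fixing the signs by averaging completes the proof, which never used integrality. ∎

### A.3 Proof of Theorem 4

Let $\delta_t=\theta_{t-1}-\theta_t$ and $z_t=\theta_t-\theta^\star$. Record the gradient at each coordinate's last refresh by setting $\bar g_0=g_1$ and
$$\bar g_t=e_t\odot\bar g_{t-1}+(1-e_t)\odot g_t.$$
Then $\delta_{t,k}\in\{0,m_{t,k}\}$ and $m_{t,k}\in\{0,\operatorname{sign}\bar g_{t,k}\}$, so $\bar g_{t,k}\delta_{t,k}\ge0$. With sums over $t=1,\dots,T$, define
$$M=\sum\mathbb E\|\delta_t\|^2,\qquad P=\sum\mathbb E\langle\bar g_t,\delta_t\rangle,\qquad X^2=\sum\mathbb E\|g_t-\bar g_t\|^2.$$

**Step (i): few weights move.** We have $\bar g_1=g_1$. For $t\ge2$, independence of the mask gives
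$$\mathbb E\|g_t-\bar g_t\|^2=\beta\,\mathbb E\|(g_{t-1}-\bar g_{t-1})+(g_t-g_{t-1})\|^2.$$
Since $\|g_t-g_{t-1}\|\le\|\delta_{t-1}\|$, Minkowski's inequality yields $X\le\sqrt\beta(X+\sqrt M)$. Hence $X\le(2\tau-1)\sqrt M$. Summing the smoothness inequality $\langle g_t,\delta_t\rangle\le f(\theta_{t-1})-f(\theta_t)+\|\delta_t\|^2/2$ gives
$$P\le\Delta_0+M/2+X\sqrt M\le\Delta_0+2\tau M.$$

A fresh sample with $|g_{t,k}|\le4\tau$ is nonzero with probability at most $4/R$. By induction on $t$,
$$\Pr(m_{t,k}\ne0,\ |\bar g_{t,k}|\le4\tau)\le4/R.$$
Every other move has $\bar g_{t,k}\delta_{t,k}>4\tau$, so $M\le4T/R+P/(4\tau)$. Combining this with the bound on $P$,
$$P\le2\Delta_0+16\tau T/R,\qquad\tau M\le\Delta_0/2+8\tau T/R.\tag{5}$$

**Step (ii): distance to the minimizer.** If clamping blocks a move, then $m_{t,k}z_{t-1,k}\le0$. Therefore
$$\|z_t\|^2\le\|z_{t-1}\|^2-2\langle m_t,z_{t-1}\rangle+\|\delta_t\|^2.\tag{6}$$
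Let $\phi_t=\operatorname{clamp}_{[-1,1]}(g_t/(\tau R))$, the conditional mean of $\tilde g_t$. Then
$$\mathbb E\langle m_t,z_{t-1}\rangle=\beta\,\mathbb E\langle m_{t-1},z_{t-1}\rangle+(1-\beta)\,\mathbb E\langle\phi_t,z_{t-1}\rangle.$$
Sum over $t$, using $m_0=0$ and $\langle m_t,z_t\rangle=\langle m_t,z_{t-1}\rangle-\|\delta_t\|^2$. This gives
$$\sum\mathbb E\langle\phi_t,z_{t-1}\rangle=\sum\mathbb E\langle m_t,z_{t-1}\rangle+(\tau-1)\big(M+\mathbb E\langle m_T,z_T\rangle\big).$$
By (6), $\|m_T\|\le1$ and $\tau\|z_T\|-\|z_T\|^2/2\le\tau^2/2$, we obtain
$$\sum\mathbb E\langle\phi_t,z_{t-1}\rangle\le(D^2+\tau^2)/2+\tau M.\tag{7}$$

**Step (iii): descent pays for clipping.** Consider the term $(g_{t,k}-\tau R\phi_{t,k})z_{t-1,k}$. It vanishes unless $|g_{t,k}|>\tau R$. It is nonpositive if the descent move in coordinate $k$ is blocked.

In the remaining case it is at most $R|g_{t,k}|$. The coordinate is then refreshed with conditional probability $1/\tau$, and a refresh gives $\bar g_{t,k}\delta_{t,k}=|g_{t,k}|$. All terms of $P$ are nonnegative, so
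$$\sum\mathbb E\langle g_t-\tau R\phi_t,z_{t-1}\rangle\le\tau RP.$$
By convexity, (7) and (5),
$$\sum\mathbb E[f(\theta_{t-1})-f(\theta^\star)]\le\tau R\Big(\frac{D^2+\tau^2}2+\tau M+P\Big)\le\frac{\tau R(D^2+\tau^2+5\Delta_0)}2+24\tau^2T.\qquad∎$$

### A.4 Proof of Theorem 5

**Step (i): accuracy.** Let $\ell_j\le f$ be the tangent plane at $y_j$. We have $x_j-\tilde y_j=(z_j-z_{j-1})/a_j$ and $\|y_j-\tilde y_j\|\le1/2$. By smoothness,
$$a_j^2f(x_j)\le(a_j^2-a_j)f(x_{j-1})+a_j\ell_j(z_j)+\|z_j-z_{j-1}\|^2+a_j^2/4.$$
The point $z_j$ minimizes $a_j\ell_j(z)+\|z-z_{j-1}\|^2$ over $\mathcal B$. Hence
$$a_j\ell_j(z_j)+\|z_j-z_{j-1}\|^2\le a_jf(\theta^\star)+\|z_{j-1}-\theta^\star\|^2-\|z_j-\theta^\star\|^2.$$
Since $a_1=1$ and $a_{j+1}\le a_j+1/2$, the weights $\omega_j$ are nonnegative and sum to $\Sigma_J$. The same two facts give $a_j^2\le\Sigma_j$. Summing the displayed inequalities,
$$\sum_j\omega_j\big(f(x_j)-f(\theta^\star)\big)\le D^2+\varepsilon\Sigma_J/4.$$
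After averaging and rounding, the expected error is at most $\varepsilon/2+\varepsilon/4+1/8\le\varepsilon$.

**Step (ii): length of the walks.** We have $y_1=\theta_0$. For $j<J$, we have $a_j^2\le\Sigma_j<2D^2/\varepsilon$, so $a_j\le2R$. Both $\tilde y_j$ and $\tilde y_{j+1}$ lie within $R/a_j$ of $x_j$ in every coordinate. Thus
$$\|y_{j+1}-y_j\|_\infty\le1+2R/a_j\le4R/a_j.$$
At most $2D^2/\varepsilon^2$ indices $j<J$ have $a_j=\varepsilon$. The others have $a_j=(j+1)/2$ and $(j+1)^2<8D^2/\varepsilon$. Therefore
$$\sum_{j<J}\frac1{a_j}\le\frac{2D^2}{\varepsilon^3}+\log\frac{8D^2}{\varepsilon}.$$
The last walk takes at most $R$ steps, which gives the stated bound.

For real iterates, omit all rounding and take $a_j=(j+1)/2$. The term $a_j^2/4$ then disappears from Step (i), and only the logarithm remains in the last sum. ∎
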